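# The Complexity of Verifying Approximate Solutions of Monotone Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to check that a given profile approximately solves a monotone *nonlinear generalized Nash equilibrium problem (NGNEP)* in the sense of Jordan, Lin and Zampetakis. A verifier with slack $\gamma$ must accept if each player's gap is at most $\epsilon$, and reject if some player's gap exceeds $\gamma\epsilon$. Let $\kappa=\ell D^2/\epsilon$, where $\ell$ is the Lipschitz constant of the gradients and $D$ bounds the length of a deviation. We prove a sharp threshold at $\gamma=\frac12\ln\kappa$. Three units above it, $O(\sqrt\kappa)$ calls per player suffice. Six units below it, the number of calls is exponential in the dimension $n$ of a player's strategy. For every fixed $n\ge2$ and all $\gamma\ge 2$, the complexity is $(1+\sqrt\kappa e^{-\gamma})^{(n-2)/2}$ up to logarithmic factors. For the usual weak gap of a monotone variational inequality, the threshold is $\Theta(\sqrt\kappa)$ and the corresponding complexity is $(1+\sqrt\kappa/\gamma)^{n-1}$. For explicitly given games, both problems are NP-hard below thresholds of the same form.

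## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the players interact through their feasible sets as well as their costs. The model goes back to Arrow and Debreu (1954) and Rosen (1965), and it is a standard description of competition for shared resources (Facchinei and Kanzow, 2010).

Jordan, Lin and Zampetakis (2023) gave global complexity bounds for monotone GNEPs with nonlinear costs and shared linear constraints, which they call NGNEPs. Their methods reach an $\epsilon$-solution with about $1/\epsilon$ gradient evaluations. They measure accuracy by a weak gap for each player, in which the gradient is evaluated at the deviation rather than at the candidate. Their inner loops use the weak gap of a variational inequality (VI), the usual measure for mirror-prox and its relatives (Nemirovski, 2004; Chen et al., 2017).

Both gaps are maxima of functions that need not be concave. Jordan et al. (2023, Section 3.1) remark, without proof, that neither can be checked tractably, and they fall back on iteration caps and heuristic stopping rules. However, their definition of an $\epsilon$-solution bounds the gap only up to logarithmic factors. Exact evaluation is therefore unnecessary, and it would be enough to tell a gap of $\epsilon$ from a gap of $\gamma\epsilon$. This leads to our question: *How much slack $\gamma$ makes a given profile cheap to verify, and what does verification cost with less?*

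### 1.1 Contribution

We answer the question for both gaps. The following statements summarize the results, with $\kappa=\ell D^2/\epsilon$.

**Informal Theorem 1.1 (Theorems 3.1 and 3.2).** *A player's gap can be verified with $O(\sqrt\kappa)$ queries if $\gamma\ge\frac12\ln\kappa+3$. It requires $2^{\Omega(n)}$ queries if $\gamma\le\frac12\ln\kappa-6$. In fixed dimension $n\ge2$, the optimal number of queries is $(1+\sqrt\kappa e^{-\gamma})^{(n-2)/2}$ up to logarithmic factors.*

**Informal Theorem 1.2 (Theorem 3.3).** *The weak gap of a monotone VI can be verified with one query if $\gamma\ge2\sqrt\kappa$. It requires $2^{\Omega(n)}$ queries if $\gamma\le\sqrt\kappa/10$. In fixed dimension $n\ge2$, the optimal number of queries is $(1+\sqrt\kappa/\gamma)^{n-1}$ up to logarithmic factors.*

The upper bounds are deterministic, and these lower bounds hold for randomized verifiers. We also prove NP-hardness for explicitly given games (Theorem 3.4) and locate both thresholds under strong monotonicity (Corollary 3.5).

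The logarithm hidden in the definition of an $\epsilon$-solution thus decides whether the concept is checkable. With logarithmic slack it is efficiently verifiable. With constant slack, checking a profile costs about $\kappa^{(n-2)/4}$ queries, although a point with gap at most $\epsilon$ can be found with $O(\kappa)$ queries in any dimension. The difficulty begins when a player has three variables. Players with one or two variables, such as Cournot firms, can be checked within a factor of two using polylogarithmically many queries each.

### 1.2 Related work

The closest earlier guarantee is the classical square-root comparison between weak and strong gaps, recalled in Lemma 2.1(b). Tatarenko and Nedić (2025) use such a conversion for games. It gives a verifier with slack $2\sqrt\kappa$. We show that this is optimal in high dimension for monotone VIs, and that the optimal slack for a player's gap is exponentially smaller.

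The accuracy certificates of Nemirovski et al. (2010) bound the weak gap at particular averages of the points that an algorithm has visited. They do not apply to an arbitrary given point. The weak gap is also a value of the function of Fitzpatrick (1988), which is bounded above by the Fenchel–Young gap for gradients and below by resolvent residuals (Carlier, 2023). Our Lemma 2.1(c) is an elementary quantitative form of the link between Minty inequalities and growth along rays (Crespi et al., 2004), and we claim no novelty for it.

Other hardness results concern different tasks. Anagnostides et al. (2025) show that deciding the Minty condition is coNP-complete for general VIs. Bernasconi et al. (2026) prove an exponential query bound for nonconvex-nonconcave min-max problems. Lower bounds for monotone operators, such as those of Loginov et al. (2026), concern *finding* a point with small weak gap. We are not aware of earlier work that determines the slack needed to check one.

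We borrow several tools. The center-of-gravity method and the hidden-region method for lower bounds are classical (Nemirovski and Yudin, 1983), as are hidden spherical caps (Brieden et al., 2001). Algorithm 2 approximates a convex set by projecting a spherical net onto it, following Dudley (1974) and Bronshtein and Ivanov (1975). Lemma B.3 perturbs the homogenization of Andersen and Ye (1999). Theorem 3.1(iii) adapts the quadratic chain in Nesterov (2018).

### 1.3 Organization

Section 2 defines the verification problem and collects basic tools. Section 3 presents three verifiers and states the complexity bounds. Section 4 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, and $(s)_+=\max\{s,0\}$. The symbol $O(\cdot)$ hides absolute constants. The symbol $\tilde O(\cdot)$ hides a factor $C_n(\log\kappa)^{C_n}$, where $C_n$ depends only on $n$.

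### 2.1 Problem setup

In an NGNEP, player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ from a compact convex set $\hat X_\nu\subset\mathbb R^{n_\nu}$. Groups of players also share linear equality and inequality constraints. The cost $\theta_\nu$ is continuously differentiable, and $v_\nu=\nabla_\nu\theta_\nu$ is $\ell_\theta$-Lipschitz on $\hat X=\prod_\nu\hat X_\nu$. The game is *monotone* if $v=(v_1,\dots,v_N)$ is monotone on $\hat X$. Each cost is then convex in the player's own strategy.

### 2.2 Solution concept

Let $\bar x\in\hat X$ satisfy the shared constraints up to a prescribed tolerance, which can be checked directly. Let $K_\nu$ be the set of $x^\nu\in\hat X_\nu$ for which $(x^\nu,\bar x^{-\nu})$ meets the same tolerance. This set is compact and convex, and it contains $\bar x^\nu$.

**Definition 2.1.** The *gap of player $\nu$* and the *joint gap* at $\bar x$ are, respectively,
$$\max_{x^\nu\in K_\nu}\langle v_\nu(x^\nu,\bar x^{-\nu}),\,\bar x^\nu-x^\nu\rangle\qquad\text{and}\qquad\max_{x\in\hat X}\langle v(x),\,\bar x-x\rangle .$$

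An $\epsilon$-solution in Jordan et al. (2023, Definition 2.4) is an $\epsilon$-feasible profile whose player gaps are of order $\epsilon$ up to logarithmic factors. The joint gap is their inner accuracy criterion when there are no shared constraints. Moving the candidate to the origin puts both gaps in a common form.

**Definition 2.2.** An *instance* consists of a known compact convex set $K\subset\mathbb R^n$ with $0\in K\subseteq\mathbb B(D)$, and an unknown monotone $\ell$-Lipschitz map $F:K\to\mathbb R^n$. We write
$$q(y)=-\langle F(y),y\rangle,\qquad \operatorname{Gap}=\max_{y\in K}q(y).$$
A query at $y\in K$ returns $F(y)$. In a *gradient instance*, $F=\nabla f$ for a convex $f$, and the query also returns $f(y)$.

A player's gap is a gradient instance with $K=K_\nu-\bar x^\nu$, $f(y)=\theta_\nu(\bar x^\nu+y,\bar x^{-\nu})$, $n=n_\nu$ and $\ell=\ell_\theta$. Conversely, every gradient instance is a one-player monotone NGNEP. The joint gap is an instance with $F(y)=v(\bar x+y)$ and $\ell=\sqrt N\ell_\theta$.

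**Definition 2.3.** A *$\gamma$-verifier* accepts if $\operatorname{Gap}\le\epsilon$ and rejects if $\operatorname{Gap}>\gamma\epsilon$, each with probability at least $2/3$. We write $Q_{\rm grad}$ and $Q_{\rm mon}$ for the least worst-case number of queries of a $\gamma$-verifier for gradient instances and for all instances, respectively.

By rescaling, these numbers depend only on $n$, $\gamma$ and $\kappa=\ell D^2/\epsilon$. Throughout, we assume $n\ge2$, $\gamma\ge2$ and $\kappa\ge4$, and we set
$$\gamma_\star=\tfrac12\ln\kappa .$$
One-dimensional instances can be embedded in the plane.

### 2.3 Basic tools

In this subsection and in the algorithms, we normalize $\ell=D=1$, so that $\epsilon=1/\kappa$.

**Lemma 2.1.** *Let $S=\max_{y\in K}\langle -F(0),y\rangle$, and let $y\in K$ and $\lambda\in(0,1]$.*

*(a) We have $q(\lambda y)\ge\lambda q(y)$ and $q(y)\le\langle -F(0),y\rangle$. In particular, $\operatorname{Gap}\le S$.*

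*(b) If $\operatorname{Gap}\le\epsilon$, then $S\le2\sqrt\epsilon$.*

*(c) In a gradient instance, $q(y)\le f(0)-f(y)$. If $\operatorname{Gap}\le\epsilon$, then*
$$f(\lambda y)-f(y)\le\epsilon\ln(1/\lambda)\qquad\text{and}\qquad f(0)-f(y)\le(\gamma_\star+2)\epsilon .$$

The next lemma removes any dependence on the size of $F(0)$.

**Lemma 2.2 (Normal form).** *After one query, we can either conclude that $\operatorname{Gap}>\epsilon$, or restrict $K$ and change variables linearly so that the gap is unchanged, $F$ is monotone and $1$-Lipschitz, $K\subseteq\mathbb B(3)$, and $\|F(0)\|\le\sqrt\epsilon$. Gradient instances remain gradient instances.*

For $\beta\in(0,1)$, let $\mathcal H(\beta)$ be the family of hyperplanes
$$\{y:y_i=\pm3(1-\beta)^j\},\qquad 1\le i\le n,\quad 0\le j\le\lceil\beta^{-1}\ln(3\sqrt{n\kappa})\rceil .$$

**Lemma 2.3.** *In normal form, if $\operatorname{Gap}>\gamma\epsilon$, then some $H\in\mathcal H(\beta)$ contains a point $y\in K$ with $q(y)>(1-\beta)\gamma\epsilon$.*

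**Lemma 2.4 (Center of gravity).** *Let $P\subseteq\mathbb B(3)$ be nonempty, compact and convex. Let $\Phi:P\to\mathbb B(8)$ and $\eta\in(0,1)$. With $O(n\log(2/\eta))$ evaluations of $\Phi$, one can ensure that for every $y\in P$, some evaluated point $\xi$ satisfies $\langle\Phi(\xi),\xi-y\rangle\le\eta$. If $\Phi=\nabla f$ with $f$ convex, the best evaluated point minimizes $f$ over $P$ within $\eta$.*

We also use the accelerated gradient method in a form that queries only feasible points (Nesterov, 2018). It minimizes a convex function with $1$-Lipschitz gradient over a compact convex subset of $\mathbb B(r)$, within $\epsilon$, using $O(1+r/\sqrt\epsilon)$ queries.

## 3 Main Results

We describe two verifiers for a player's gap and one for the joint gap, and then state the complexity bounds.

### 3.1 Regret test

For $r\in(0,1]$, let $R(r)=f(0)-\min_{rK}f$. Then $R(1)$ is the player's regret. By Lemma 2.1(c), it agrees with the gap up to a logarithmic factor. Since $R$ is concave, two values at small scales give an upper bound on $R(1)$, and small scales are cheaper to explore.

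> **Algorithm 1: Regret test** (for $\gamma\ge\gamma_\star+3$)
>
> 1. Set $r=6/(\gamma-\gamma_\star+3)$.
> 2. For $s\in\{r/2,r\}$, compute $\hat R(s)\in[R(s)-\epsilon,R(s)]$ by the accelerated gradient method.
> 3. Accept if $\hat R(r)\le(\gamma_\star+2)\epsilon$ and $\hat R(r)-\hat R(r/2)\le2\epsilon$. Otherwise reject.

### 3.2 Level-set test

Call $y$ a *witness* if $q(y)$ is nearly $\gamma\epsilon$ or larger. A verifier does not have to find a witness. It suffices to find a point $\xi$ whose cost is not much higher than $f(y)$, and which does not lie far behind the hyperplane supporting the sublevel set at $y$. The ray through $\xi$ then violates Lemma 2.1(c).

Lemma 2.3 confines the search to hyperplane sections, where sublevel sets have $(n-2)$-dimensional boundaries. Projecting a net of mesh $\rho$ onto such a set approximates every supporting hyperplane within $\rho^2$. This is the source of the exponent $(n-2)/2$.

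> **Algorithm 2: Level-set test**
>
> 1. Reject or pass to normal form by Lemma 2.2. Minimize $f$ within $\epsilon$ by Lemma 2.4. Reject if the value found is below $f(0)-(\gamma_\star+2)\epsilon$. Otherwise, accept if $\gamma\ge\gamma_\star+3$.
> 2. Set $\eta=\epsilon/20$, $\lambda=e^{1-\gamma}$, $G=\sqrt\epsilon\,\big(3+\lceil\log_2\kappa\rceil\sqrt{\gamma_\star+3}\big)$ and $\rho^2=\min\{1,\eta/(\lambda G)\}$.
> 3. For each $H\in\mathcal H(1/(20\gamma))$, take the sphere in $H$ of radius $5$ about the point of $H$ nearest the origin. Let $Z_H$ be a smallest $\rho$-net of this sphere.
> 4. For each such $H$, each $z\in Z_H$, and each level $s=f(0)-j\eta$ with integer $0\le j\le20(\gamma_\star+3)$, search for $\xi\in K\cap H$ with
> $$f(\xi)\le s+\eta,\qquad\|\xi-z\|\le\operatorname{dist}\big(z,\{y\in K\cap H:f(y)\le s\}\big)+\rho^2/2.\tag{3.1}$$
> Reject if a point found satisfies $f(\lambda\xi)-f(\xi)>(\gamma-1)\epsilon$.
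> 5. Accept.

### 3.3 Cell test

A general monotone operator has no sublevel sets. We instead divide each section into small cells and run a cutting-plane method on a copy of each cell shrunk toward the origin. In effect, this replaces $D$ by the diameter of the cell in the classical square-root comparison.

> **Algorithm 3: Cell test**
>
> 1. Reject or pass to normal form by Lemma 2.2. Set $\eta=\epsilon/20$, $\lambda=3/(2\gamma)$ and $\rho=\gamma\sqrt\epsilon/10$.
> 2. For each $H\in\mathcal H(1/6)$, cover $K\cap H$ by nonempty compact convex subsets of diameter at most $\rho$.
> 3. For each such cell $P$, choose $c\in P$ and apply Lemma 2.4 to $\Phi(\xi)=F(\lambda\xi)-\lambda F(c)$. Reject if an evaluated point satisfies $q(\lambda\xi)>\epsilon$.
> 4. Accept.

### 3.4 Complexity bounds

We begin with the threshold for a player's gap.

**Theorem 3.1.** *The following statements hold for gradient instances.*

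*(i) If $\gamma\ge\gamma_\star+3$, Algorithm 1 is a $\gamma$-verifier with $O(1+\sqrt\kappa/(\gamma-\gamma_\star))$ queries, and Algorithm 2 is a $\gamma$-verifier with $O(n\log\kappa)$ queries.*

*(ii) If $\gamma\le\gamma_\star-6$, then $Q_{\rm grad}\ge2^{n-2}/3$.*

*(iii) Every deterministic $\gamma$-verifier needs at least $\min\{n/2,\sqrt\kappa/\gamma\}$ queries in the worst case.*

Parts (i) and (iii) determine the deterministic complexity above the threshold up to a factor $O(\log\kappa)$. The next theorem gives the full trade-off in fixed dimension.

**Theorem 3.2.** *Algorithm 2 is a deterministic $\gamma$-verifier for gradient instances, and*
$$\frac13\left(\frac{\sqrt\kappa\,e^{-\gamma}}{64}\right)^{(n-2)/2}\le Q_{\rm grad}\le\tilde O\left(\big(1+\sqrt\kappa\,e^{-\gamma}\big)^{(n-2)/2}\right).$$

For the joint gap, the slack enters polynomially and the exponent is larger.

**Theorem 3.3.** *Algorithm 3 is a deterministic $\gamma$-verifier, and*
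$$\frac13\left(\frac{\sqrt\kappa}{5\gamma}\right)^{n-1}\le Q_{\rm mon}\le O\big(n^2\log^2(n\kappa)\big)\left(1+\frac{120\sqrt\kappa}{\gamma}\right)^{n-1}.$$
*The lower bound holds for joint gaps of two-player monotone games. If $\gamma\ge2\sqrt\kappa$, one query suffices.*

**Remark 3.1.** The proofs also rule out short certificates made of oracle answers. In the lower bounds of Theorems 3.2 and 3.3, the instance to be accepted is fixed. Any list of answers shorter than the stated bound is also consistent with an instance that must be rejected, even if the list is chosen with full knowledge of the game.

The thresholds persist when the game is given explicitly.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for any fixed $\kappa$ and $\gamma$, distinguishing $\operatorname{Gap}>\gamma\epsilon$ from $\operatorname{Gap}\le\epsilon$ is NP-hard in each of the following cases:*

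*(i) $\gamma\le\gamma_\star-C$, for gradient instances on rational polytopes with $f$ given in closed form;*

*(ii) $\gamma\le\sqrt\kappa/C$, for joint gaps of two-player monotone games on boxes with $v$ given in closed form.*

Under strong monotonicity, the condition number takes over the role of the accuracy.

**Corollary 3.5.** *Consider $\alpha$-strongly monotone instances with $\chi=\ell/\alpha\ge2$ and $D^2\ge\gamma\epsilon/\alpha$.*

*(i) For gradient instances, $O(\sqrt\chi\log\kappa)$ queries suffice if $\gamma\ge\frac12\ln\chi+4$, and $2^{n-2}/3$ are necessary if $\gamma\le\frac12\ln\chi-8$.*

*(ii) For general instances, one query suffices if $\gamma>16\chi$, and $2^{n-1}/3$ are necessary if $\gamma\le\chi/800$.*

## 4 Conclusions

We have determined how accurately an approximate solution of a monotone NGNEP can be checked. In high dimension, the best affordable slack is $\frac12\ln\kappa+O(1)$ for a player's gap and $\Theta(\sqrt\kappa)$ for the joint gap. In fixed dimension, our bounds match up to logarithmic factors for every slack $\gamma\ge2$.

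Some questions remain. We have not optimized the logarithmic factors or the width of the transition. Algorithm 2 uses cost values, and we do not know whether gradients alone attain the same exponent. The lower bound in Theorem 3.3 counts operator queries, and access to the players' costs might reduce that exponent.

## A Analysis of the Verifiers

### A.1 Technical lemmas

**Proof of Lemma 2.1.** By monotonicity, $s\mapsto\langle F(sy),y\rangle$ is nondecreasing on $[0,1]$. This gives (a).

For (b), the Lipschitz condition gives $q(sy)\ge s\langle -F(0),y\rangle-s^2$. Take $s=\sqrt\epsilon$ and use $q(sy)\le\epsilon$.

The first claim in (c) is the gradient inequality. If $\operatorname{Gap}\le\epsilon$, then
$$f(\lambda y)-f(y)=\int_\lambda^1 q(sy)\,\frac{ds}{s}\le\epsilon\ln(1/\lambda).$$
For $\lambda=\sqrt\epsilon$, we have $\ln(1/\lambda)=\gamma_\star$ and $f(0)-f(\lambda y)\le\lambda S\le2\epsilon$. Adding the two bounds proves the last claim. ∎

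**Proof of Lemma 2.2.** Query $a=F(0)$. If $S>2\sqrt\epsilon$, then $\operatorname{Gap}>\epsilon$ by Lemma 2.1(b). Otherwise, restrict to $K'=\{y\in K:\langle a,y\rangle\le0\}$. This preserves the gap by Lemma 2.1(a), and $|\langle a,y\rangle|\le2\sqrt\epsilon$ on $K'$.

Let $T=(I+aa^\top/\epsilon)^{-1/2}$. The new instance has domain $T^{-1}K'$ and operator $TF(T\,\cdot)$, with cost $f(T\,\cdot)$ in the gradient case. The values of $q$ are preserved. The new operator is monotone, and it is $1$-Lipschitz because $\|T\|\le1$. Finally, $\|Ta\|^2\le\epsilon$, and $\|T^{-1}y\|^2=\|y\|^2+\langle a,y\rangle^2/\epsilon\le5$ for $y\in K'$. ∎

**Proof of Lemma 2.3.** A maximizer $y^0$ of $q$ satisfies $\epsilon<q(y^0)\le\sqrt\epsilon\,\|y^0\|$. Hence $1/\sqrt{n\kappa}\le\|y^0\|_\infty\le3$. For some $\lambda\in[1-\beta,1]$, the norm $\|\lambda y^0\|_\infty$ is one of the numbers $3(1-\beta)^j$ defining $\mathcal H(\beta)$. Apply Lemma 2.1(a) to $y=\lambda y^0$. ∎

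**Proof of Lemma 2.4.** Work in the affine hull of $P$, of dimension $m$. The case $m=0$ is trivial. Starting from $P_0=P$, evaluate $\Phi$ at the centroid $\xi_i$ of $P_i$ and set
$$P_{i+1}=\{z\in P_i:\langle\Phi(\xi_i),z-\xi_i\rangle\le0\}.$$
If $\Phi(\xi_i)$ is orthogonal to the affine hull, then $\xi_i$ works for every $y$ and we stop. Otherwise, $\operatorname{vol}P_{i+1}\le(1-1/e)\operatorname{vol}P_i$ (Grünbaum, 1960).

Let $\vartheta=\eta/48$, and stop once $(1-1/e)^k<\vartheta^m$. For any $y\in P$, the set $y+\vartheta(P-y)$ is then too large to lie in $P_k$. So there are $i<k$ and $z\in P$ with $\langle\Phi(\xi_i),y+\vartheta(z-y)-\xi_i\rangle>0$. This gives $\langle\Phi(\xi_i),\xi_i-y\rangle\le48\vartheta=\eta$. The last claim follows from convexity. ∎

We also need a bound on the gradient at a witness.

**Lemma A.1.** *Consider a gradient instance in normal form with $\operatorname{Gap}\le(\gamma_\star+3)\epsilon$. Let $\Pi$ be the orthogonal projection onto the linear span of $K$. If $q(y)\ge0$, then $\|\Pi F(y)\|\le G$, with $G$ as in Algorithm 2.*

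*Proof.* We use the cocoercivity inequality
$$\|\Pi F(z)-\Pi F(z')\|^2\le\langle F(z)-F(z'),z-z'\rangle,\qquad z,z'\in K.$$
To see that it holds on $K$, mollify $f$ within the relative interior of $K$. The mollified Hessian lies between $0$ and $I$, and so does its average $M$ along a segment. Therefore $\|Mh\|^2\le\langle Mh,h\rangle$. Pass to the limit, and extend to the boundary by continuity.

Let $y_k=2^{-k}y$. Lemma 2.1(a) gives $q(y_k)\ge0$, so
$$\|\Pi F(y_k)-\Pi F(y_{k+1})\|^2\le q(y_{k+1})-\tfrac12q(y_k)\le(\gamma_\star+3)\epsilon .$$
For $k=\lceil\log_2\kappa\rceil$, we have $\|F(y_k)\|\le\sqrt\epsilon+3\epsilon\le3\sqrt\epsilon$. Summing the first $k$ increments proves the claim. ∎

### A.2 Proof of Theorem 3.1(i)

Consider Algorithm 1. If $\operatorname{Gap}\le\epsilon$, apply Lemma 2.1(c) at a minimizer of $f$ over $rK$. This gives $R(r)\le(\gamma_\star+2)\epsilon$ and $R(r)-R(r/2)\le\epsilon\ln2$, so the algorithm accepts.

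Conversely, acceptance implies $R(r)\le(\gamma_\star+3)\epsilon$ and $R(r)-R(r/2)\le3\epsilon$. The function $R$ is concave, since $f$ and the set $\{(s,y):0<s\le 1,\ y\in sK\}$ are convex. Therefore
$$\operatorname{Gap}\le R(1)\le(\gamma_\star+3)\epsilon+\frac{6\epsilon}{r}(1-r)=\gamma\epsilon .$$
The two minimizations use $O(1+r\sqrt\kappa)$ queries.

Step 1 of Algorithm 2 uses $O(n\log\kappa)$ queries, since $\|F\|\le4$ in normal form. The values of $f$ that it sees are values of the original cost. By Lemma 2.1, it never rejects when $\operatorname{Gap}\le\epsilon$. If it does not reject, then in normal form
$$\operatorname{Gap}\le f(0)-\min_Kf\le(\gamma_\star+3)\epsilon .\tag{A.1}$$
This proves correctness for $\gamma\ge\gamma_\star+3$. ∎

### A.3 Proof of the upper bound in Theorem 3.2

We may assume that $\gamma<\gamma_\star+3$ and that (A.1) holds.

**Implementation and cost.** Fix $H$, $z$ and $s$. For a radius $r\in[0,8]$, minimize $f$ within $\eta$ over $K\cap H\cap(z+\mathbb B(r))$ by Lemma 2.4. Call $r$ successful if this set is nonempty and the value found is at most $s+\eta$.

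The radius $0$ is unsuccessful. If the sublevel set in (3.1) is nonempty, its distance from $z$ is at most $8$, and every radius at least that distance is successful. We therefore skip the triple if the radius $8$ fails. Otherwise, bisection finds a successful radius within $\rho^2/2$ of an unsuccessful one, and the corresponding point satisfies (3.1).

Each triple costs $O(n\log^2\kappa)$ queries. There are $\tilde O(1)$ hyperplanes and levels, and $|Z_H|\le C_n\rho^{-(n-2)}$. Since
$$\rho^{-2}\le1+20\lambda G/\epsilon=O\big(1+\sqrt\kappa\,e^{-\gamma}\log^{3/2}\kappa\big),$$
the total is as claimed.

**Acceptance.** If $\operatorname{Gap}\le\epsilon$, Lemma 2.1(c) gives $f(\lambda\xi)-f(\xi)\le(\gamma-1)\epsilon$ for all $\xi$. The algorithm accepts.

**Rejection.** Suppose that $\operatorname{Gap}>\gamma\epsilon$. Lemma 2.3 gives $H$ and $y\in K\cap H$ with $q(y)>\gamma\epsilon-\eta$. Then $f(y)\le f(0)$. By (A.1), some level satisfies $f(y)\le s\le f(y)+\eta$.

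Write the component of $\Pi F(y)$ parallel to $H$ as $gu$, where $u$ is a unit vector parallel to $H$ and $g\ge0$. Lemma A.1 gives $g\le G$.

The ray from $y$ in direction $u$ meets the sphere of Step 3 after a distance of at least $2$. Choose $z\in Z_H$ within $\rho\le1$ of that point. Then $\langle u,z-y\rangle\ge1$, and the component of $z-y$ orthogonal to $u$ has norm at most $\rho$. Hence $\|z-y\|\le\langle u,z-y\rangle+\rho^2/2$.

The point $y$ belongs to the sublevel set in (3.1). So the point $\xi$ found for $(H,z,s)$ satisfies
$$\langle u,z-\xi\rangle\le\|z-\xi\|\le\|z-y\|+\rho^2/2\le\langle u,z-y\rangle+\rho^2 .$$
Thus $\langle F(y),y-\xi\rangle=g\langle u,y-\xi\rangle\le G\rho^2\le\eta/\lambda$. The gradient inequality at $y$ now gives
$$f(\lambda\xi)\ge f(y)+(1-\lambda)q(y)-\lambda\langle F(y),y-\xi\rangle\ge f(y)+(1-\lambda)\gamma\epsilon-2\eta .$$
Finally, $f(\xi)\le f(y)+2\eta$, and $\lambda\gamma=\gamma e^{1-\gamma}\le2/e$ for $\gamma\ge2$. Therefore
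$$f(\lambda\xi)-f(\xi)\ge\Big(\gamma-\frac2e-\frac15\Big)\epsilon>(\gamma-1)\epsilon,$$
and the algorithm rejects. ∎

### A.4 Proof of the upper bounds in Theorem 3.3

If $\gamma\ge2\sqrt\kappa$, accept exactly when $S\le2\sqrt\epsilon$. This takes one query and is correct by Lemma 2.1(a) and (b).

Algorithm 3 rejects only when $\operatorname{Gap}>\epsilon$. Suppose that $\operatorname{Gap}>\gamma\epsilon$ and that Step 1 does not reject. By Lemma 2.3, some cell $P$ contains a point $y$ with $q(y)>\frac56\gamma\epsilon$. By Lemma 2.4, some evaluated $\xi\in P$ satisfies $\langle\Phi(\xi),y-\xi\rangle\ge-\eta$.

Monotonicity gives $\langle F(y),y-\lambda\xi\rangle\ge\langle F(\lambda\xi),y-\lambda\xi\rangle$. On the left, substitute $y-\lambda\xi=(1-\lambda)y+\lambda(y-\xi)$. On the right, substitute $y-\lambda\xi=(1-\lambda)\xi+(y-\xi)$. This yields
$$(1-\lambda)\Big(\frac{q(\lambda\xi)}{\lambda}-q(y)\Big)\ge\langle\Phi(\xi),y-\xi\rangle+\lambda\langle F(c)-F(y),y-\xi\rangle\ge-\eta-\lambda\rho^2 .$$
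We have $1-\lambda\ge\frac14$, $4\eta\le\frac1{10}\gamma\epsilon$ and $4\lambda\rho^2=\frac3{50}\gamma\epsilon$. Therefore
$$q(\lambda\xi)>\frac{3}{2\gamma}\Big(\frac56-\frac1{10}-\frac3{50}\Big)\gamma\epsilon>\epsilon,$$
and the algorithm rejects.

Each section can be covered by at most $(1+12/\rho)^{n-1}$ balls of radius $\rho/2$, whose intersections with the section serve as cells. There are $O(n\log(n\kappa))$ sections, and each cell costs $O(n\log\kappa)$ queries. ∎

## B Hard Instances

### B.1 Technical lemmas

We no longer normalize $\ell$ and $D$. Any family with $\ell D^2/\epsilon\le\kappa$ can be rescaled into the class with parameter $\kappa$. At least one query is always necessary, because a constant operator can have zero or arbitrarily large gap.

**Lemma B.1.** *Let $I_0$ have gap at most $\epsilon$. Let $I_u$ be a random instance on the same domain whose gap always exceeds $\gamma\epsilon$. Suppose that, at each fixed point, their oracle answers differ with probability at most $\delta$. Then every $\gamma$-verifier needs at least $1/(3\delta)$ queries.*

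*Proof.* Fix the random seed of a verifier with $Q$ queries, and run it on $I_0$. By a union bound, its run on $I_u$ is identical with probability at least $1-Q\delta$. Averaging over the seed, the acceptance probabilities differ by at most $Q\delta$. They must differ by at least $1/3$. ∎

In the next two lemmas, we write $y=(t,x)\in\mathbb R\times\mathbb R^{n-1}$. The set $\Xi\subset\mathbb R^{n-1}$ is either the unit ball or a centered cube contained in it.

The first construction starts from a logarithmic cost, whose regret is large compared with its gap. A homogeneous convex term, active only near the boundary of a cone, turns almost all of this regret into gap.

**Lemma B.2.** *Let $d\in(0,1)$, let $a=\lceil e^{\gamma+2}\rceil$, and let $B$ be a matrix with $\|B\|\le2$. On $K=\{(t,x):0\le t\le1,\ x\in t\Xi\}$, define*
$$f_0=-\ln(1+at),\qquad A=\frac ad\big(\|Bx\|-t\big)-1,\qquad f_B=\max_{0\le\sigma\le1}\Big\{(1-\sigma)f_0+\sigma A-\frac{\sigma^2}{2}\Big\}.$$
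*With $\epsilon=1$, both $f_0$ and $f_B$ are gradient instances with $\ell D^2/\epsilon\le(32e^\gamma/d)^2$. Moreover:*

*(a) The gap of $f_0$ is less than $1$.*

*(b) We have $f_B=f_0$ in a neighborhood of every point with $\|Bx\|\le(1-d)t$.*

*(c) If $\max_{\xi\in\Xi}\|B\xi\|\ge1$, the gap of $f_B$ exceeds $\gamma$.*

*Proof.* The function $f_B$ is a maximum of convex functions, so it is convex. Also, $f_B=f_0+h(A-f_0)$, where $h(0)=0$ and $h'(s)=\min\{1,(s)_+\}$.

We have $f_0\ge-at$. Hence $\|Bx\|\ge d/a$ wherever $A\ge f_0$. At such points, $A$ is smooth and
$$\|\nabla^2A\|\le4a^2/d^2,\qquad\|\nabla A-\nabla f_0\|^2\le5a^2/d^2 .$$
It follows that $\nabla f_B$ is locally Lipschitz, and almost everywhere
$$\nabla^2f_B=(1-h')\nabla^2f_0+h'\nabla^2A+h''(\nabla A-\nabla f_0)(\nabla A-\nabla f_0)^\top .$$
Since $\|\nabla^2f_0\|\le a^2$, we may take $\ell=9a^2/d^2$. We also have $D^2\le2$, and $\sqrt{18}\,a\le32e^\gamma$ for $\gamma\ge2$. This proves the bound on $\ell D^2$.

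For $f_0$, we have $q=at/(1+at)<1$, which proves (a). If $\|Bx\|\le(1-d)t$, then $A\le-at-1\le f_0-1$, which proves (b).

For (c), let $m=\ln(1+a)-2$, so that $\gamma<m<a$. Choose $\xi\in\Xi$ with $\|B\xi\|=1-dm/a$. At $y=(1,\xi)$, we have $A=-m-1$ and $f_0=-m-2$. Hence $h'=1$ and $\nabla f_B=\nabla A$ there. The function $A+1$ is positively homogeneous, so Euler's identity gives $q(y)=-(A(y)+1)=m>\gamma$. ∎

The second construction reduces the search for a zero of a Lipschitz function to verification in a monotone game.

**Lemma B.3.** *Let $d\in(0,2/3]$. Let $w:\mathbb R^{n-1}\to[0,d]$ be $1$-Lipschitz, with $w^2$ continuously differentiable. Set $\epsilon=d^2/\gamma^2$ and $b=2\gamma\epsilon$. For $t>0$, let $p$ be the projection of $x/t$ onto $\Xi$, and define*
$$F(t,x)=\big(-\langle p,x\rangle+t\,w(p)^2-b,\ \ tp\big).$$
*Then $F$ extends continuously to $K=[0,1]\times\Xi$, with values at $t=0$ that do not depend on $w$. It is the operator of a two-player monotone game with $\ell D^2/\epsilon\le10\gamma^2/d^2$. Its gap is at most $\epsilon$ if $w\equiv d$ on $\Xi$, and equals $2\gamma\epsilon$ if $w$ has a zero in $\Xi$.*

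*Proof.* **Lipschitz continuity.** Let $\xi=x/t$, and let $J$ be the Jacobian of the projection at $\xi$, where it exists. For a ball or a cube, $J$ is symmetric, $0\preceq J\preceq I$, and $J\xi=Jp$. Thus $\partial_tp=-Jp/t$ and $\partial_xp=J/t$. Using $\|p\|\le1$, we obtain three bounds:

- The gradient of $\langle p,x\rangle$ is $(-\langle p,Jp\rangle,\ p+Jp)$, of norm at most $\sqrt5$.
- The gradient of $tw(p)^2$ has norm at most $\sqrt{(d^2+2d)^2+4d^2}\le\sqrt5$.
- The Jacobian of $tp$ is $[\,p-Jp\ \ \ J\,]$, of norm at most $\sqrt2$.

So $F$ is Lipschitz with constant $\sqrt{22}<5$, and it extends to $t=0$, where the term $tw^2$ vanishes. Since $D^2\le2$, the bound on $\ell D^2/\epsilon$ follows.

**Monotonicity.** Let primes refer to a second point, and abbreviate $w=w(p)$ and $w'=w(p')$. Expanding gives
$$\langle F(y)-F(y'),y-y'\rangle=(tw-t'w')^2+tt'\big[\langle p-p',\xi-\xi'\rangle-(w-w')^2\big].$$
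The bracket is nonnegative, because $\langle p-p',\xi-\xi'\rangle\ge\|p-p'\|^2\ge(w-w')^2$.

**The game.** Let the first player choose $t$ and the second choose $x$, with costs
$$\theta_1(t,x)=\int_0^tF_1(s,x)\,ds,\qquad\theta_2(t,x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,t\Xi)^2 .$$
Then $(\partial_t\theta_1,\nabla_x\theta_2)=F$. The derivative $\partial_t\theta_2=\langle p,x\rangle-t\|p\|^2$ is continuous. For each $x$, the Lipschitz function $F_1$ is $C^1$ near $(s,x)$ for all but finitely many $s$. Dominated convergence then shows that $\theta_1$ is also $C^1$.

**The gap.** We have $q(t,x)=bt-t^2w(p)^2\le b$. If $w\equiv d$ on $\Xi$, then $q\le b^2/(4d^2)=\epsilon$. If $w(u)=0$ for some $u\in\Xi$, then $q(1,u)=b$. ∎

### B.2 Proof of the lower bound in Theorem 3.2

Set $d=32e^\gamma/\sqrt\kappa$. The claim is trivial unless $n\ge3$ and $d<1/2$. In Lemma B.2, let $\Xi$ be the unit ball, and compare $f_0$ with $f_B$ for $B=u^\top$, where $u$ is uniform on the unit sphere of $\mathbb R^{n-1}$.

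A query $(t,t\xi)$ distinguishes them only if $|\langle u,\xi\rangle|>1-d$. The component of $u$ orthogonal to $\xi$ must then have norm less than $\sqrt{2d}$. This component has density proportional to $(1-\|z\|^2)^{-1/2}$ on the unit ball of $\mathbb R^{n-2}$. The density increases with the radius, so the event has probability at most $(2d)^{(n-2)/2}$. Lemma B.1 gives the claim. ∎

### B.3 Proof of Theorem 3.1(ii) and (iii)

Part (ii) follows from the lower bound in Theorem 3.2, since $\sqrt\kappa\,e^{-\gamma}\ge e^6>256$.

For (iii), suppose that a deterministic verifier makes at most $k$ queries, where $1\le k<\min\{n/2,\sqrt\kappa/\gamma\}$. Let $K=\mathbb B(1)$, $\epsilon=1/\kappa$ and $b=\sqrt{\epsilon/k}$. For orthonormal vectors $u_1,\dots,u_k$, write $z_i=\langle u_i,y\rangle$ and define
$$f_j(y)=\frac18\Big[\sum_{i<k}(z_i-z_{i+1})^2+jz_k^2\Big]-bz_1,\qquad j\in\{0,1\}.$$
Both functions are convex with $1$-Lipschitz gradient. For $f_1$, the Cauchy–Schwarz inequality gives $q\le bz_1-z_1^2/(4k)\le kb^2=\epsilon$. For $f_0$, the point $y=k^{-1/2}\sum_iu_i$ has $q(y)=\sqrt\epsilon/k>\gamma\epsilon$.

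Upon the $i$th query, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to the first $i$ query points. This is possible because $2k\le n$. At the $i$th query point, $z_i=\dots=z_k=0$. The answer therefore depends only on $u_1,\dots,u_i$ and is the same for both functions. The verifier errs on one of them. ∎

### B.4 Proof of the lower bound in Theorem 3.3

The claim is trivial unless $\sqrt\kappa>5\gamma$. Set $d=\gamma\sqrt{10/\kappa}<2/3$, and let $\Xi$ be the unit ball. In Lemma B.3, compare $w\equiv d$ with
$$w_u(p)=d\sin\big(\min\{\pi/2,\ \|p-u\|/d\}\big),$$
where $u$ is uniform in $\Xi$. A query distinguishes them only if $t>0$ and $\|p-u\|<\pi d/2$. This has probability at most $(\pi d/2)^{n-1}\le(5\gamma/\sqrt\kappa)^{n-1}$. Apply Lemma B.1. ∎

### B.5 Proof of Theorem 3.4

We use the following result of Berman and Karpinski (1999). There is a rational $\delta_0\in(0,1)$ such that, given a $3$-regular graph and an integer $c_0$, it is NP-hard to distinguish a maximum cut of at least $c_0$ from one of at most $(1-\delta_0)c_0$.

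Let the graph have $k\ge6$ vertices. We may assume that $c_0\ge3k/4$, because some cut contains half of the edges. Put $n=k+1$, $r=\lceil\sqrt k\rceil$ and $\Xi=[-1/r,1/r]^k$. Let $B$ be the scaled incidence matrix with
$$\|B\xi\|^2=\frac{r^2}{4c_0}\sum_{\text{edges }ij}(\xi_i-\xi_j)^2 .$$
The graph Laplacian has norm at most $6$, so $\|B\|^2\le2r^2/k\le4$. A convex function attains its maximum over a cube at a vertex. Hence $\max_{\xi\in\Xi}\|B\xi\|^2$ is the maximum cut divided by $c_0$. In the two cases, $\max_{\xi\in\Xi}\|B\xi\|$ is therefore at least $1$ or at most $1-\delta_0/2$.

For (i), apply Lemma B.2 with $d=\delta_0/2$. The gap exceeds $\gamma$ in the first case and is less than $1$ in the second. The instance belongs to the required class whenever $\gamma\le\gamma_\star-\ln(64/\delta_0)$.

For (ii), apply Lemma B.3 with slack $\lceil\gamma\rceil$, $d=\delta_0/8$ and
$$w(p)=d\sin\Big(\min\Big\{\frac\pi2,\ \frac{(1-\|Bp\|)_+}{2d}\Big\}\Big).$$
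This function is $1$-Lipschitz and its square is $C^1$. It has a zero in $\Xi$ in the first case and equals $d$ on $\Xi$ in the second. The instance belongs to the required class whenever $10\lceil\gamma\rceil^2/d^2\le\kappa$.

Both descriptions can be written down in polynomial time. ∎

## C Proof of Corollary 3.5

Strong monotonicity, applied to $y$ and $y/2$, gives
$$q(y/2)\ge\tfrac12q(y)+\tfrac\alpha4\|y\|^2.\tag{C.1}$$

**Upper bounds.** Consider a gradient instance with $\operatorname{Gap}\le\epsilon$. The minimizer $y^\star$ of $f$ satisfies $q(y^\star)\ge0$, so (C.1) gives $\|y^\star\|^2\le4\epsilon/\alpha$. Applying Lemma 2.1(c) on $K\cap\mathbb B(2\sqrt{\epsilon/\alpha})$, we obtain
$$f(0)-f(y^\star)\le\big(\tfrac12\ln(4\chi)+2\big)\epsilon\le\big(\tfrac12\ln\chi+3\big)\epsilon .$$
The restarted accelerated gradient method minimizes $f$ within $\epsilon$ using $O(\sqrt\chi\log\kappa)$ queries. Accept if the decrease found is at most $(\frac12\ln\chi+3)\epsilon$. Acceptance implies $\operatorname{Gap}\le(\frac12\ln\chi+4)\epsilon$.

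For a general instance, let $r^2=4\gamma\epsilon/\alpha$, and compute $S$ over $K\cap\mathbb B(r)$ with one query. Suppose that $\operatorname{Gap}>\gamma\epsilon$, and let $y$ be a point of least norm with $q(y)\ge\gamma\epsilon$. Then $q(y/2)<\gamma\epsilon$, so (C.1) gives $\|y\|\le r$. Hence $S\ge\gamma\epsilon$. If instead $\operatorname{Gap}\le\epsilon$, Lemma 2.1(b) gives
$$S\le2\sqrt{\ell r^2\epsilon}=4\epsilon\sqrt{\gamma\chi},$$
which is less than $\gamma\epsilon$ when $\gamma>16\chi$.

**Lower bounds.** Rescale the families of Appendices B.2 and B.4 to Lipschitz constant $\ell/2$ and radius $r\le D$, and add the known term $\alpha y$ to the operator. The instances become $\alpha$-strongly monotone and $\ell$-Lipschitz. Their gaps do not increase, and they decrease by at most $\alpha r^2$.

For (i), take $r^2=\epsilon/\alpha$ and slack $\gamma+1$. The original family has parameter $\chi/2$, and $\gamma+1\le\frac12\ln(\chi/2)-6$. Theorem 3.1(ii) applies.

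For (ii), take $r^2=\gamma\epsilon/\alpha$ and slack $2\gamma$. The original family has parameter $\gamma\chi/2$. The base of the power in the lower bound of Theorem 3.3 is then $\sqrt{\chi/(200\gamma)}\ge2$. ∎
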